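\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{theorem*}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\lap}{\mathsf{Lap}}

\title{\textbf{A Short Proof of the Kruskal-Wallis Sensitivity Bound}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
To release a test statistic through the Laplace mechanism, one must know how far a single record can move it. Couch, Kazan, Shi, Bray and Groce showed, by several pages of case analysis, that the Kruskal-Wallis statistic moves by at most 87. We give a one-paragraph proof that has no cases and yields the constant 24. The idea is to write the statistic as a maximum of sums in which neither group sizes nor group means appear. A second short argument shows that the best constant, once ties are broken, is 12. We also prove their other three sensitivity bounds for rank statistics in a few lines each.

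\section{Introduction}

Suppose a clinic measures a biomarker in three groups of patients and wants to report whether the groups differ, without exposing any patient. It can compute the Kruskal-Wallis statistic \cite{KW} and add enough noise to satisfy differential privacy. The amount of noise is set by the \emph{sensitivity} of the statistic, the largest change that one patient's record can cause.

Couch et al.~\cite{Couch} proved that this sensitivity is at most 87, whatever the number of patients and the number and sizes of the groups. This is their Theorem 3.1.\footnote{Theorem numbers from \cite{Couch} refer to the arXiv version.} It is the first result they establish and has by far their longest proof, and we take it as their main theorem.

The apparent difficulty is that one record can disturb every rank, every group mean and two group sizes at once, and can even empty a group. The original proof follows each of these effects. It first asks whether the record changes group, then divides the harder case three ways by group size, and then divides two of those subcases by sign. Several of the resulting expressions are maximized by differentiation.

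We avoid this by replacing the group means with free parameters. The parameters stay fixed while the record changes, and all that remains is to bound a sum term by term.

\subsection{Our contributions}

We treat the three settings of \cite{Couch} in turn. All of the sensitivity proofs are self-contained.

\paragraph{Three or more groups} Our main contribution is the proof of Theorem~\ref{thm:main}, which gives the bound of \cite{Couch} with 24 in place of 87. The altered row may change both its value and its group, groups may be empty, and values may be tied. Independently of that proof, we show that the best constant after tie-breaking is 12, so the noise in their private test can be divided by $7.25$. We also reprove their bound of 8 for the absolute value statistic and show that this constant is optimal.

\paragraph{Two groups} We recover their bound on the local sensitivity of the Mann-Whitney statistic by counting pairs of rows.

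\paragraph{Paired data} A similar count gives their bound of $2n$ for Pratt's version of the signed-rank statistic.

\section{Background}

This section fixes our notation for ranks and privacy and then describes the closest earlier work.

\subsection{Ranks}

A database $\x$ has $n$ rows. Row $k$ holds a group label $a_k\in\{1,\dots,g\}$ and a real value $v_k$, and $n_i\ge0$ is the size of group $i$. Two databases of the same size are \emph{neighbors} if they agree outside one row.

Let $\psi(t)$ be $1$, $\frac12$ or $0$ according as $t$ is positive, zero or negative. The rank of row $k$, with ties averaged, is
\begin{equation}\label{eq:rank}
r_k=1+\sum_{l\ne k}\psi(v_k-v_l).
\end{equation}
Thus the ranks lie in $[1,n]$. They sum to $n(n+1)/2$, because $\psi(t)+\psi(-t)=1$. Altering one row moves the rank of each \emph{other} row by at most 1, because only one term of \eqref{eq:rank} changes.

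\subsection{Differential Privacy}

\begin{definition}[Differential privacy \cite{DMNS}]
A randomized algorithm $M$ is \emph{$\epsilon$-differentially private} if $\Pr[M(\x)\in S]\le e^\epsilon\Pr[M(\x')\in S]$ for all neighbors $\x,\x'$ and all measurable sets $S$.
\end{definition}

\begin{definition}[Sensitivity]
The \emph{local sensitivity} of a real function $f$ at $\x$ is the supremum of $|f(\x)-f(\x')|$ over the neighbors $\x'$ of $\x$. The \emph{sensitivity} of $f$ is the supremum of this quantity over all $\x$ with $n$ rows.
\end{definition}

Write $\lap(b)$ for a random variable with density $e^{-|t|/b}/(2b)$. We use the next result only to pass from sensitivity to privacy.

\begin{theorem}[Laplace mechanism \cite{DMNS}]\label{thm:lap}
If $f$ has sensitivity at most $\Delta>0$, then $f(\x)+\lap(\Delta/\epsilon)$ is $\epsilon$-differentially private.
\end{theorem}

\subsection{Related Work}

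The only earlier proof of the Kruskal-Wallis bound that we know of is that of Couch et al.~\cite{Couch}. For the parametric analysis of variance, Campbell et al.~\cite{Campbell} bounded the sensitivity of the between-group and within-group sums of squares, and Swanberg et al.~\cite{Swanberg} did the same for absolute value versions. Both track how the group means move.

The ingredients of our proof are standard. The identity $t^2=\max_c(2ct-c^2)$ is the simplest case of convex duality. It is folklore that optimizing over a fixed set preserves a sensitivity bound; Awan and Wang \cite[Theorem 1]{AW} give an instance for minimum-distance test statistics. Our accounting, in which one rank moves far and the rest move little, is the one Kusner et al.~\cite{Kusner} used for Spearman's $\rho$. What we add is the observation that the variational form makes this accounting sufficient for the Kruskal-Wallis statistic.

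The pairwise formulas behind Sections~\ref{sec:two} and~\ref{sec:paired} go back to Mann and Whitney \cite{MW} and Tukey \cite{Tukey}, and Kusner et al.\ bounded the sensitivity of Kendall's $\tau$ by a similar count of pairs. We claim no new idea in those two sections. Levine and Ramsay \cite{LR} have extended the signed-rank bound to transformed ranks.

\section{Many Groups}

We first prove the main bound and deduce privacy. We then state the optimal constant and treat the absolute value statistic.

\subsection{The Kruskal-Wallis statistic}

Let $\bar r_i$ be the mean rank in group $i$. The statistic bounded in \cite{Couch} is
\[
h=\frac{12}{n(n+1)}\sum_{i=1}^g n_i\bar r_i^{\,2}-3(n+1),
\]
where empty groups contribute nothing.\footnote{Couch et al.\ break ties before evaluating this formula, so no tie correction is applied. Theorem~\ref{thm:main} covers the same formula with or without ties.} Put
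\[
m=\frac{n-1}{2},\qquad s_k=r_k-\frac{n+1}{2}\in[-m,m],
\]
and let $\bar s_i\in[-m,m]$ be the mean of the $s_k$ in group $i$, or $0$ if that group is empty. The $s_k$ sum to zero, so expanding the square gives
\begin{equation}\label{eq:B}
h=\frac{12\,B}{n(n+1)},\qquad\text{where } B=\sum_{i=1}^g n_i\bar s_i^{\,2}.
\end{equation}

\subsection{Sensitivity and privacy}

\begin{theorem}\label{thm:main}
For all $n$ and $g$, the sensitivity of $h$ is less than 24. In particular, it is at most 87.
\end{theorem}

\begin{proof}
For any $c\in[-m,m]^g$, completing the square in each group gives
\[
\sum_{k=1}^n\bigl(2c_{a_k}s_k-c_{a_k}^2\bigr)=B-\sum_{i=1}^g n_i(\bar s_i-c_i)^2 .
\]
Hence $B$ is the maximum over $c\in[-m,m]^g$ of the sum on the left. Fix $c$ and alter one row. Each of the other $2m$ rows keeps its group, and its $s_k$ moves by at most 1, so its term changes by at most $2m$. The term of the altered row changes by at most $4m^2$, since $-3m^2\le 2us-u^2\le s^2\le m^2$ whenever $|u|,|s|\le m$. So for every $c$ the sum changes by at most $8m^2=2(n-1)^2$, and the same is then true of its maximum $B$. By \eqref{eq:B}, $h$ changes by at most $24(n-1)^2/(n(n+1))<24$.
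\end{proof}

The private statistic of \cite{Couch} breaks ties at random, computes $h$, and adds Laplace noise. Its privacy now follows by their conditioning argument.

\begin{theorem}\label{thm:priv}
Let $\Delta>0$ bound $|h(\x)-h(\x')|$ for all neighbors without ties; for example, let $\Delta$ be $87$ or $24$. Break ties by a uniformly random permutation $\pi$ of the row indices, and release $h+\lap(\Delta/\epsilon)$. This algorithm is $\epsilon$-differentially private.
\end{theorem}

\begin{proof}
Fix $\pi$. For a given pair of neighbors, breaking ties by $\pi$ amounts to adding $\eta\pi(k)$ to the value of each row $k$ in both databases, for a small enough $\eta>0$. The results are neighbors without ties. Theorem~\ref{thm:lap} therefore gives the privacy inequality for each $\pi$, and we average it over $\pi$.
\end{proof}

Their p-value is computed from this release and public parameters alone, so it inherits the guarantee.

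\subsection{The optimal constant}

A slightly longer argument, given in Appendix~\ref{app:sharp}, saves another factor of two. It allows $\Delta=12$ in Theorem~\ref{thm:priv}.

\begin{theorem}\label{thm:sharp}
On databases without ties, the sensitivity of $h$ is at most $12(n-1)^2/(n(n+1))<12$. For every $g\ge2$, it tends to 12 as $n\to\infty$.
\end{theorem}

\subsection{The absolute value statistic}

Couch et al.\ also introduced the statistic
\[
h_{abs}=\kappa_nA,\qquad\text{where } A=\sum_{i=1}^g n_i|\bar s_i|.
\]
Here $\kappa_n=4(n-1)/n^2$ for even $n$ and $\kappa_n=4/(n+1)$ for odd $n$. The method of Theorem~\ref{thm:main} recovers their Theorem 3.4, which is the first assertion below. The proof is in Appendix~\ref{app:abs}.

\begin{theorem}\label{thm:abs}
The sensitivity of $h_{abs}$ is less than 8. For every $g\ge2$, it tends to 8 as $n\to\infty$.
\end{theorem}

\section{Two Groups}\label{sec:two}

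Now let $g=2$. The Mann-Whitney statistic \cite{MW} is $U=\min\{U_1,U_2\}$, where
\[
U_i=\sum_{k:\,a_k=i}r_k-\frac{n_i(n_i+1)}{2}.
\]
The private two-group test of \cite{Couch} rests on the following bound, which we prove in Appendix~\ref{app:mw}.

\begin{theorem}\label{thm:mw}
At a database with group sizes $n_1$ and $n_2$, the local sensitivity of $U$ is at most $\max\{n_1,n_2\}$.
\end{theorem}

Theorem 4.1 of \cite{Couch} is written as an equality, but the upper bound is what is proved and used there. Equality can fail: when $n=2$, we always have $0\le U\le\frac12$.

\section{Paired Data}\label{sec:paired}

For paired data, row $k$ supplies a difference $d_k$ with sign $\sigma_k\in\{-1,0,1\}$. Let $r_k$ be given by \eqref{eq:rank} with $v_k=|d_k|$, so that zero differences take part in the ranking. Pratt's signed-rank statistic \cite{Pratt} is $w=\sum_k\sigma_kr_k$.

\begin{theorem}\label{thm:w}
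The sensitivity of $w$ is at most $2n$.
\end{theorem}

The proof is in Appendix~\ref{app:w}. By Theorem~\ref{thm:lap}, the release $w+\lap(2n/\epsilon)$ is $\epsilon$-differentially private, which is Theorem 5.1 of \cite{Couch}.

\section{Conclusion}

Once the group means are treated as free parameters, the Kruskal-Wallis sensitivity bound is a term-by-term estimate. The optimal constants for $h$ and $h_{abs}$ turn out to be 12 and 8. Couch et al.\ compared the power of the two private tests using the constants 87 and 8. We have run no power experiments, and it would be useful to repeat that comparison with the smaller noise.

\begin{thebibliography}{99}

\bibitem{AW} J.~Awan and Y.~Wang. Differentially private Kolmogorov-Smirnov-type tests. arXiv:2208.06236, 2022.

\bibitem{Campbell} Z.~Campbell, A.~Bray, A.~Ritz, and A.~Groce. Differentially private ANOVA testing. arXiv:1711.01335, 2017.

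\bibitem{Couch} S.~Couch, Z.~Kazan, K.~Shi, A.~Bray, and A.~Groce. Differentially private nonparametric hypothesis testing. In \emph{ACM CCS}, pages 737--751, 2019. arXiv:1903.09364.

\bibitem{DMNS} C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith. Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, pages 265--284, 2006.

\bibitem{KW} W.~H. Kruskal and W.~A. Wallis. Use of ranks in one-criterion variance analysis. \emph{J. Amer. Statist. Assoc.}, 47:583--621, 1952.

\bibitem{Kusner} M.~J. Kusner, Y.~Sun, K.~Sridharan, and K.~Q. Weinberger. Private causal inference. In \emph{AISTATS}, 2016. arXiv:1512.05469.

\bibitem{LR} J.~Levine and K.~Ramsay. Differentially private scale testing via rank transformations and percentile modifications. arXiv:2507.03725, 2025.

\bibitem{MW} H.~B. Mann and D.~R. Whitney. On a test of whether one of two random variables is stochastically larger than the other. \emph{Ann. Math. Statist.}, 18:50--60, 1947.

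\bibitem{Pratt} J.~W. Pratt. Remarks on zeros and ties in the Wilcoxon signed rank procedures. \emph{J. Amer. Statist. Assoc.}, 54:655--667, 1959.

\bibitem{Swanberg} M.~Swanberg, I.~Globus-Harris, I.~Griffith, A.~Ritz, A.~Groce, and A.~Bray. Improved differentially private analysis of variance. \emph{Proc. Privacy Enhancing Technologies}, 2019(3):310--330.

\bibitem{Tukey} J.~W. Tukey. The simplest signed-rank tests. Memorandum Report 17, Statistical Research Group, Princeton University, 1949.

\end{thebibliography}

\appendix

\section{Supplementary Proofs}

Nothing in this appendix is needed for Theorem~\ref{thm:main}.

\subsection{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

All databases in this subsection are without ties. We may assume $n\ge2$, since $h=0$ when $n=1$. We use the within-group sum of squares
\[
W(\x)=\min_{c\in\mathbb{R}^g}\sum_{k}(r_k-c_{a_k})^2,
\]
where the minimum is attained at the group mean ranks. Expanding the square gives $W=\sum_k s_k^2-B$, and $\sum_k s_k^2$ depends only on $n$ because the ranks are $1,\dots,n$. So by \eqref{eq:B}, neighbors satisfy
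\begin{equation}\label{eq:W}
|h(\x)-h(\x')|=\frac{12}{n(n+1)}\,|W(\x)-W(\x')|.
\end{equation}

\begin{lemma}\label{lem:delete}
Let $\y$ be obtained from $\x$ by deleting one row and ranking the rest afresh. Then
\[
0\le W(\x)-W(\y)\le(n-1)^2.
\]
\end{lemma}

\begin{proof}
Number the rows by their rank in $\x$, and let row $q$ be the one deleted. In $\y$, row $k$ has rank $k$ if $k<q$ and rank $k-1$ if $k>q$. Negating all values reverses both rankings and preserves $W$, so we may assume $q\ge(n+1)/2$.

For the lower bound, let $\phi(t)=\min\{t,\max\{q-1,t-1\}\}$. This map is 1-Lipschitz and sends each $k\ne q$ to its rank in $\y$. If $c$ is a minimizer for $\x$, then
\[
W(\y)\le\sum_{k\ne q}\bigl(\phi(k)-\phi(c_{a_k})\bigr)^2\le W(\x).
\]

For the upper bound, let $c_i\in[1,n]$ be the mean rank of group $i$ in $\y$, or $1$ if that group is empty in $\y$. Using these centers for $\x$ gives
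\begin{align*}
W(\x)-W(\y)&\le(q-c_{a_q})^2+\sum_{k=q+1}^n\bigl[(k-c_{a_k})^2-(k-1-c_{a_k})^2\bigr]\\
&\le(q-1)^2+\sum_{k=q+1}^n\bigl[(k-1)^2-(k-2)^2\bigr]=(n-1)^2.
\end{align*}
The second inequality holds because $|q-c_{a_q}|\le\max\{q-1,n-q\}=q-1$, and because each bracket in the first line equals $2k-1-2c_{a_k}$, which is largest at $c_{a_k}=1$.
\end{proof}

\begin{theorem*}
On databases without ties, the sensitivity of $h$ is at most $12(n-1)^2/(n(n+1))<12$. For every $g\ge2$, it tends to 12 as $n\to\infty$.
\end{theorem*}

\begin{proof}
Deleting the altered row from neighbors $\x$ and $\x'$ leaves the same database $\y$. By Lemma~\ref{lem:delete}, both $W(\x)$ and $W(\x')$ lie in $[W(\y),\,W(\y)+(n-1)^2]$. The upper bound follows from \eqref{eq:W}.

For the limit, take an integer $t$ with $2\le t<n$. Let $\x$ have ranks $1,\dots,t$ in group 1 and all other ranks in group 2. Form $\x'$ by raising the value of rank $t$ above all the others, keeping its group. Group 2 occupies $n-t$ consecutive ranks in both databases, so its contribution to $W$ is unchanged. Group 1 consists of the ranks $1,\dots,t-1$, whose mean is $t/2$, and one further rank $z$, equal to $t$ in $\x$ and $n$ in $\x'$. Adjoining $z$ to those $t-1$ numbers raises their sum of squared deviations by $\frac{t-1}{t}(z-t/2)^2$. Hence $W(\x')-W(\x)=\frac{t-1}{t}\,n(n-t)$, and
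\[
|h(\x)-h(\x')|=12\cdot\frac{t-1}{t}\cdot\frac{n-t}{n+1}.
\]
With $t=\lceil\sqrt n\,\rceil$, this tends to 12.
\end{proof}

\subsection{Proof of Theorem \ref{thm:abs}}\label{app:abs}

\begin{theorem*}
The sensitivity of $h_{abs}$ is less than 8. For every $g\ge2$, it tends to 8 as $n\to\infty$.
\end{theorem*}

\begin{proof}
The quantity $A$ is the maximum of $\sum_k c_{a_k}s_k=\sum_i c_in_i\bar s_i$ over $c\in[-1,1]^g$. Fix $c$ and alter one row. Its own term changes by at most $2m=n-1$, and each of the other $n-1$ terms changes by at most 1. So $A$ changes by at most $2(n-1)$. Since $\kappa_n\le4/(n+1)$, the sensitivity is at most $8(n-1)/(n+1)<8$.

The neighbors constructed in Appendix~\ref{app:sharp}, with $t=2$, have $A(\x)=2(n-2)$ and $A(\x')=0$. The limit follows because $2(n-2)\kappa_n\to8$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:mw}}\label{app:mw}

\begin{theorem*}
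At a database with group sizes $n_1$ and $n_2$, the local sensitivity of $U$ is at most $\max\{n_1,n_2\}$.
\end{theorem*}

\begin{proof}
Sum \eqref{eq:rank} over group $i$. The leading ones and the pairs inside the group contribute $n_i+\binom{n_i}{2}=n_i(n_i+1)/2$, so
\[
U_i=\sum_{k:\,a_k=i}\ \sum_{l:\,a_l\ne i}\psi(v_k-v_l).
\]
Only terms involving the altered row can change, appear or disappear. Both before and after the alteration, these terms pair that row with the unaltered rows of a single group, so their total lies in $[0,\max\{n_1,n_2\}]$. Thus each $U_i$ changes by at most $\max\{n_1,n_2\}$, and so does their minimum.
\end{proof}

\subsection{Proof of Theorem \ref{thm:w}}\label{app:w}

\begin{theorem*}
The sensitivity of $w$ is at most $2n$.
\end{theorem*}

\begin{proof}
Substituting \eqref{eq:rank} gives
\[
w=\sum_k\sigma_k+\sum_{k<l}\bigl[\sigma_k\psi(v_k-v_l)+\sigma_l\psi(v_l-v_k)\bigr].
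\]
Each bracket is a convex combination of $\sigma_k$ and $\sigma_l$, so every term lies in $[-1,1]$. The altered row occurs in one term of the first sum and $n-1$ terms of the second, and each of these changes by at most 2.
\end{proof}

\end{document}
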